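\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\title{Function Privatization in Real Time:\\ The Minimax $L^2$ Error of Every Class, up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
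We study how accurately a function of time, such as a trajectory or an ECG record, can be privatized while it is still being recorded. The mechanism works in continuous time with no look-ahead, and must satisfy geo-privacy (GP) in the $L^2$ metric on all square-integrable inputs. For every class $\cF\subseteq L^2([0,T];\R^n)$, we show that the minimax root-mean-square $L^2$ error under pure $\eps$-GP is $\inf_{r>0}\{r+\eps^{-1}\ln N(\cF,r)\}$ up to universal constant factors, where $N(\cF,r)$ is the covering number. Under $\rho$-concentrated GP it is $\inf_{r>0}\{r+(\rho^{-1}\ln N(\cF,r))^{1/2}\}$. Thus seeing the future improves the error by only a constant factor on Sobolev and bounded-variation balls, but by a logarithmic factor under GP on large finite-dimensional balls.

We also determine the cost of adapting to an input of unknown complexity under pure GP. Under a mild regularity condition on $\varphi$, one can compete in real time with every dictionary, paying $O(\varphi(k))$ for an element of description length $k$, if and only if $\sum_\ell (2^\ell/\varphi(2^\ell))^2<\infty$. The offline price $\varphi(k)=k$ fails this test. Our results are information-theoretic, and the mechanisms are not efficient in general.
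\end{abstract}

\section{Introduction}
Consider a user whose device records a signal $q:[0,T]\to\R^n$, and an untrusted analyst who wants to follow it. Liang, Shu and Yi \cite{LSY26} formulated this task as \emph{function privatization} under geo-privacy (GP), where two functions may be distinguished only in proportion to their $L^2$ distance. They showed that correlations in the signal can be turned into accuracy: if $q$ lies in an $m$-dimensional space of functions, then it can be released under $\eps$-GP with error $m/\eps$. For other inputs, they privately choose a basis or a segmentation that balances the approximation error against the noise.

These mechanisms read the whole function before releasing any of it. In location services and health monitoring, however, the analyst needs the value at time $t$ at time $t$. The obvious remedy is to run the offline mechanism on short windows and extrapolate. This pays for the same coefficients again in each window, and it loses the correlation between distant parts of the signal. Nor does it help to post-process an offline release, since an accurate offline release may already use the future in its first second. The central question of this paper is therefore: how much of the correlation in a function can be exploited without seeing its future, and by which mechanism?

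One might expect the answer to depend on how the correlations are arranged in time, for example on whether the beginning of a curve predicts its end. We show that, up to constant factors, it does not. The answer depends only on the covering numbers of the class of functions.

\subsection{Our Contributions}
Let $H=L^2([0,T];\R^n)$. A mechanism is \emph{real-time} if the law of its output on $[0,t]$ depends only on its input on $[0,t]$, for every $t$. Privacy is required on all of $H$, and $\err_M(q):=(\E\|M(q)-q\|^2)^{1/2}$. For $\cF\subseteq H$, let $\mathcal R^{\rm GP}_\eps(\cF)$ be the infimum of $\sup_{q\in\cF}\err_M(q)$ over real-time $\eps$-GP mechanisms. Define $\mathcal R^{\rm CGP}_\rho(\cF)$ likewise for concentrated geo-privacy (CGP). Section~\ref{sec:prelim} has the precise definitions.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that for all $n,T,\eps,\rho$ and every nonempty $\cF\subseteq H$,
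\begin{align*}
\frac18\inf_{r>0}\Big\{r+\frac{\ln N(\cF,r)}{\eps}\Big\}
&\le \mathcal R^{\rm GP}_\eps(\cF)\le C\inf_{r>0}\Big\{r+\frac{\ln N(\cF,r)}{\eps}\Big\},\\
\frac1{12}\inf_{r>0}\Big\{r+\sqrt{\frac{\ln N(\cF,r)}{\rho}}\Big\}
&\le \mathcal R^{\rm CGP}_\rho(\cF)\le \inf_{r>0}\Big\{r+\sqrt{\frac{\ln N(\cF,r)}{\rho}}\Big\}.
\end{align*}
\end{theorem}

No smoothness, convexity or stationarity is assumed. The first upper bound says that the usual guarantee of the exponential mechanism on a net can be met with no delay, under pure GP, and with no logarithmic loss. The lower bounds say that in real time nothing better is possible for any class, although offline one can often do better. In particular, reversing time, or applying any other isometry of $H$ to $\cF$, changes the real-time error by at most a constant factor. Table~\ref{tab:rates} gives examples. Its first column shows that the error $m/\eps$ of \cite{LSY26} cannot be kept in real time for any choice of basis.

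\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & Ball of radius $R$ in any & Sobolev ball of smoothness $s$,\\[-4pt]
 & $m$-dimensional subspace & or bounded-variation ball ($s=1$)\\ \hline
GP, offline & $m/\eps$ & $R^{1/(s+1)}\eps^{-s/(s+1)}$\\
GP, real time & $(m/\eps)\ln(e\eps R/m)$ & $R^{1/(s+1)}\eps^{-s/(s+1)}$\\
CGP, offline & $\sqrt{m/\rho}$ & $R^{1/(2s+1)}\rho^{-s/(2s+1)}$\\
CGP, real time & $\sqrt{(m/\rho)\ln(e\rho R^2/m)}$ & $R^{1/(2s+1)}\rho^{-s/(2s+1)}$
\end{tabular}
\caption{Minimax errors up to constants, when the radius $R$ exceeds the offline error. In the second column $T=n=1$ and the constants depend on $s$. See Section~\ref{sec:conseq}.}
\label{tab:rates}
\end{table}

A main goal of \cite{LSY26} is to find the right complexity for the input automatically. To model this, fix a public \emph{dictionary} $f_1,f_2,\ldots\in H$, and think of $1+\ln i$ as the description length of $f_i$. Offline, the exponential mechanism with weights $i^{-2}$ has error $O(\inf_i\{\|q-f_i\|+(1+\ln i)/\eps\})$. Our second theorem identifies which guarantees of this kind survive in real time. Call $\varphi:[1,\infty)\to(0,\infty)$ \emph{regular} if it is nondecreasing and $2\varphi(k)\le\varphi(2k)\le4\varphi(k)$ for all $k$. Let
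\[
S(\varphi):=\Big(\sum_{\ell\ge0}\big(2^\ell/\varphi(2^\ell)\big)^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:adapt}
Let $\varphi$ be regular, and consider the guarantee
\begin{equation}\label{eq:oracle}
\err_M(q)\le C_0\inf_{i\ge1}\big\{\|q-f_i\|+\varphi(1+\ln i)\big\}\qquad\text{for all }q\in H.
\end{equation}
\begin{enumerate}
\item If $S(\varphi)\le\eps$, then for every dictionary some real-time $\eps$-GP mechanism satisfies \eqref{eq:oracle} with a universal constant $C_0$.
\item For every $C_0\ge1$ there is a dictionary for which any real-time $\eps$-GP mechanism satisfying \eqref{eq:oracle} has $\eps\ge c\,S(\varphi)$, where $c>0$ depends only on $C_0$.
\end{enumerate}
\end{theorem}

So the price $k\ln^{\gamma}(ek)/\eps$ is attainable, up to a constant, for every $\gamma>1/2$, and is not attainable for $\gamma=1/2$. As applications, we obtain real-time selection among countably many bases (Corollary~\ref{cor:select}). We also show that every real-time GP mechanism is matched on all inputs simultaneously by our mechanism with a suitable dictionary, up to this logarithmic factor and an additive $1/\eps$ (Corollary~\ref{cor:complete}).

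\paragraph{Techniques.}
The upper bound for CGP follows from classical filtering: add white noise and output the posterior mean. The main work is pure GP. Suppose that $q$ is within $r=k/\eps$ of one of $e^k$ known functions. White noise gives error $O(r)$ with $\rho\approx\eps^2/k$, whereas a generic $\eps$-GP mechanism is only $\eps^2/2$-CGP. We spend this spare factor of $k$ on making the mechanism pure, which is possible if the output takes only $e^{O(k)}$ values. We therefore compress the filter's output, without delay, to $O(k)$ bits. The delicate point is that the \emph{times} at which the output changes count toward these bits (Section~\ref{sec:finite}). A monitor then detects failures and moves to a larger dictionary (Section~\ref{sec:arbitrary}).

For the lower bounds (Section~\ref{sec:lower}), we feed a real-time mechanism its own output, slightly delayed. This defines a single probability measure that must give substantial mass to a neighborhood of every function on which the mechanism is accurate.

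\subsection{Related Work}
GP was introduced in \cite{CABP13,ABCP13}, and CGP in \cite{LY23} following \cite{BS16}. Private release of functions in the central model was studied by Hall et al.\ \cite{HRW13}. Besides \cite{LSY26}, the closest work to ours is that of Boedihardjo, Strohmer and Vershynin \cite{BSV24}. They characterize the \emph{offline} GP error on convex subsets of normed spaces by an ``entropic scale'', which is defined through packings of balls. The infimum in the first line of Theorem~\ref{thm:main} appears there, with packing numbers, as the ``outer scale'', a convenient upper bound that can be loose by a logarithmic factor on convex sets. Theorem~\ref{thm:main} shows that in $L^2$ the outer scale is, up to constants, the real-time error.

For online release, the predictive mechanism of \cite{CPS14} protects location traces in the maximum metric, given a prediction function and a budget manager. Le Ny and Pappas \cite{LP14} design differentially private linear filters. Neither gives a characterization for general classes. Our problem also resembles private prediction from $N$ experts. When one expert is perfect, Asi et al.\ \cite{AFKT23} obtain regret $O((\log^2N+\log T\log N)/\eps)$ over $T$ rounds under pure differential privacy; see \cite{LiYe26,AFK26} for recent progress. There the losses are bounded and private, and one round is protected. Here the experts are public, time is continuous, and a perturbation of small $L^2$ norm may change the signal at all times, so those bounds do not carry over.

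We use several known ideas. The analysis of the filter is due to Duncan \cite{Dun70} and Weissman \cite{Wei10}. The link between cumulative risk and covering numbers is familiar from \cite{YB99}, and the invariance of the filtering error under time reversal from \cite{GSV05}. Mixing with a uniform output is a known way to obtain pure privacy \cite{LWMW25}. Zero-delay quantization has been studied for individual sequences \cite{LL01} and for continuous Markov processes \cite{GK20}; we prove the version we need by combining weighted majority \cite{LW94} with a standard hash \cite{DIIM04,Bou12}. The self-feeding argument is related to the fact that pure privacy against fixed streams implies privacy against adaptive ones \cite{DMRST22}. The lower bound in Theorem~\ref{thm:adapt} uses the van Trees method \cite{GL95}, which was applied to local privacy in \cite{BCO20}.

\section{Preliminaries}\label{sec:prelim}
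We write $\|f\|_{s,t}:=(\int_s^t|f(u)|^2du)^{1/2}$ and $\|f\|:=\|f\|_{0,T}$, where $0<T<\infty$. The covering number $N(\cF,r)$ is the least number of closed balls of radius $r$ in $H$ that cover $\cF$. The letter $C$ denotes a universal constant whose value may change. We do not optimize constants.

\subsection{Geo-Privacy}
A mechanism $M$ assigns to every $q\in H$ a random output $M(q)$, with law $P_q$.

\begin{definition}[GP and CGP \cite{CABP13,LY23}]
$M$ is \emph{$\eps$-GP} if $P_q(E)\le e^{\eps\|q-q'\|}P_{q'}(E)$ for all $q,q'\in H$ and all events $E$. It is \emph{$\rho$-CGP} if $D_\alpha(P_q\|P_{q'})\le\alpha\rho\|q-q'\|^2$ for all $q,q'\in H$ and $\alpha>1$, where $D_\alpha$ is the R\'enyi divergence.
\end{definition}

Both notions are preserved by post-processing. The next lemma says that a CGP mechanism violates GP only on events of very small probability. Proofs for this section are in Appendix~\ref{app:proofs}.

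\begin{lemma}\label{lm:floor}
Let $M$ be $\rho$-CGP and let $E$ be an event.
\begin{enumerate}
\item If $P_q(E)>0$ for some $q$, then $q\mapsto\sqrt{\ln(1/P_q(E))}$ is $\sqrt\rho$-Lipschitz.
\item If $L\ge1$ and $\delta\ge e^{-L}$, then $q\mapsto\ln(P_q(E)+\delta)$ is $2\sqrt{\rho L}$-Lipschitz.
\end{enumerate}
\end{lemma}

\subsection{The Problem of Real-Time Function Privatization}
\begin{definition}
A mechanism with outputs in $H$ is \emph{real-time} if, for every $t$, the law of $M(q)\one_{[0,t]}$ depends on $q$ only through $q\one_{[0,t]}$. A Borel map $\Gamma:H\to H$ is \emph{causal} if $\Gamma(z)\one_{[0,t]}$ is determined by $z\one_{[0,t]}$ for every $t$.
\end{definition}

The same definitions apply on a subinterval $[s,T]$. As with the mechanisms for arbitrary functions in \cite{LSY26}, privacy must hold for every input, whether or not it belongs to the class for which accuracy is promised. The lower bounds use this.

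\begin{remark}
Our upper bounds remain valid if look-ahead is allowed, for instance to the end of the current sampling period. Conversely, a mechanism with look-ahead $\Delta$ becomes real-time when its output is delayed by $\Delta$. This adds at most $\sup_{q\in\cF}\|q-q(\cdot-\Delta)\|$ to the error, where $q=0$ at negative times. So our lower bounds extend to look-ahead $\Delta$ after subtracting this term.
\end{remark}

\subsection{Filtering in White Noise}\label{sec:filter}
Let $\mu$ be a probability measure on a finite set $\cN\subset H$, and let $\sigma^2=1/(2\rho)$. Let $Y_t=\int_0^tq+\sigma B_t$, where $B$ is a standard Brownian motion in $\R^n$. Define
\[
\Lambda_t(f):=\frac1{\sigma^2}\Big(\int_0^t\langle f,dY\rangle-\frac12\|f\|_{0,t}^2\Big),\quad
Z_t:=\sum_{f\in\cN}\mu(f)e^{\Lambda_t(f)},\quad
z(t):=\frac1{Z_t}\sum_{f\in\cN}\mu(f)e^{\Lambda_t(f)}f(t).
\]
We call $z$ the \emph{filter} with prior $\mu$ and parameter $\rho$.

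\begin{lemma}[cf.\ \cite{Dun70,Wei10}]\label{lm:filter}
The mechanism $q\mapsto z$ is real-time and $\rho$-CGP. On input $q$,
\begin{gather}
\E\Lambda_T(f)=\rho(\|q\|^2-\|q-f\|^2)\quad(f\in H),\qquad \E\ln Z_T=\rho(\|q\|^2-\E\|q-z\|^2),\label{eq:duncan}\\
\E\|q-z\|^2\le\min_{f\in\cN}\big\{\|q-f\|^2+\rho^{-1}\ln(1/\mu(f))\big\}.\label{eq:filter}
\end{gather}
\end{lemma}

Taking $\mu$ uniform on an $r$-net of $\cF$ proves the CGP upper bound in Theorem~\ref{thm:main}.

\section{Real-Time Privatization with a Finite Dictionary}\label{sec:finite}
In this section the input is close to a known set $\cN$ of at most $e^k$ functions, and a small constant probability of failure is allowed. We work on an interval $[s_0,T]$, to which all norms and distances without subscripts refer.

\subsection{Causal Quantization}
Our first step involves no privacy.

\begin{lemma}\label{lm:quant}
For every $\beta\in(0,1)$ there is $K=K(\beta)\ge1$ with the following property. Let $k\ge1$, $1\le|\cN|\le e^k$ and $r>0$. There is a random causal map $\Gamma$, drawn from a finite set of maps that each take at most $e^{Kk}$ values, such that for every $z$ with $\dist(z,\cN)\le r$,
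\[
\Pr[\|\Gamma(z)-z\|\le Kr]\ge1-\beta.
\]
\end{lemma}

We use the following hash, whose proof is also in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lm:hash}
For a finite subset of a Hilbert space and $\lambda>0$, there is a random map $\chi$ into $\{0,1\}$ such that two points at distance $d$ receive different values with probability at most $d/\lambda$, and with probability at least $0.49$ if $d\ge\lambda$.
\end{lemma}

Algorithm~\ref{alg:quant} keeps weights on $\cN$ and divides time into blocks. During a block it outputs a single $g\in\cN$. The block may end only at a \emph{checkpoint}. There are few checkpoints for small errors and more for large errors, so the end of a block is expensive to describe only when the error is large. We will see that in this case most of the weight is far from $z$, and the hash removes it.

\begin{algorithm}[h]
\caption{CausalQuantize}\label{alg:quant}
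\textbf{Input}: $z:[s_0,T]\to\R^n$; finite set $\cN$; $\tau>0$\\
\textbf{Output}: $\hat z$, produced in real time
\begin{algorithmic}[1]
\STATE $s\gets s_0$; $w(f)\gets1$ for all $f\in\cN$
\WHILE{$s<T$}
\STATE $\nu\gets w/\sum_fw(f)$
\STATE $t^*\gets$ largest $t\le T$ for which some $g\in\cN$ has $\nu\{f:\|f-g\|_{s,t}\le2\tau\}>1/2$; fix such a $g$
\STATE for each integer $b\ge1$, compute the checkpoints $\cT_b$ from $\nu$ and $g$ (see the text)
\STATE output $g$ until the first $t$ such that $t=t^*$, or $t\in\cT_{b'}$ and $\|z-g\|_{s,t}\ge3\tau\sqrt{b'}$ for some $b'$
\STATE $b\gets\max\{1,\lfloor\|z-g\|_{s,t}^2/(25\tau^2)\rfloor\}$; \ $\hat f\gets$ nearest element of $\cN$ to $z$ in $\|\cdot\|_{s,t}$
\STATE $\chi\gets3b$ independent hashes from Lemma~\ref{lm:hash}, for $\|\cdot\|_{s,t}$ and $\lambda=\tau\sqrt b/2$
\STATE record the message $(b,t,\chi(\hat f))$
\STATE $w(f)\gets2^{-D(f)}w(f)$, where $D(f)$ is the Hamming distance of $\chi(f)$ and $\chi(\hat f)$; \ $s\gets t$
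\ENDWHILE
\end{algorithmic}
\end{algorithm}

To define the checkpoints, let $u_b(f)$ be the first time $t$ with $\|f-g\|_{s,t}=4\tau\sqrt b$, or $\infty$ if there is none. Let $\cT_b$ consist of the times $\min\{t\le T:\nu\{u_b\le t\}\ge i2^{-b}\}$, $i=1,\dots,2^b$, that exist. Then $|\cT_b|\le2^b$, and
\begin{equation}\label{eq:quantile}
\nu\{f:u_b(f)\in I\}\le2^{-b}\quad\text{for every interval $I\subseteq[s,T]$ disjoint from }\cT_b.
\end{equation}
Since $\cN$ is finite, $t^*$ exists and exceeds $s$. Only finitely many $b'$ can matter in line~6, so each block has positive length. Ties are broken by a fixed order. Lines 4 and 5 use the future of the functions in $\cN$, which is public, but not the future of $z$.

Call a block \emph{exceptional} if it has $t=T$ and $b=1$.

\begin{lemma}\label{lm:ball}
Every block has $\|z-g\|_{s,t}^2\le50\tau^2b$. Every block that is not exceptional has
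\[
\nu\{f:\|f-z\|_{s,t}<\tau\sqrt b\}\le2^{-b}.
\]
\end{lemma}
\begin{proof}
The first claim follows from line~7. Write $e(u)=\|z-g\|_{s,u}$, and let $\mathcal B$ be the set in the second claim.

Suppose $e(t)\ge5\tau$, so that $e(t)\ge5\tau\sqrt b$. Let $t_1<t_2\le t$ be the first times at which $e$ equals $3\tau\sqrt b$ and $5\tau\sqrt b$. The interval $(t_1,t_2)$ contains no point of $\cT_b$, since otherwise the block would have ended earlier. Every $f\in\mathcal B$ has $\|f-g\|_{s,t_1}<4\tau\sqrt b<\|f-g\|_{s,t_2}$, so $u_b(f)\in(t_1,t_2)$. Now apply \eqref{eq:quantile}.

Suppose $3\tau\le e(t)<5\tau$, so that $b=1$. As $t\le t^*$, more than half of the weight is within $2\tau$ of $g$, and none of this weight lies in $\mathcal B$.

Finally, suppose $e(t)<3\tau$. Then $b=1$ and $t=t^*$, and $t^*<T$ because the block is not exceptional. The elements of $\mathcal B$ are at distance less than $2\tau$ from each other, and this remains true slightly after $t^*$. So $\nu(\mathcal B)>1/2$ would contradict the maximality of $t^*$.
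\end{proof}

\begin{lemma}\label{lm:bits}
Let $\bar b$ be the sum of $b$ over all blocks. For every fixed $z$ and every $f^*\in\cN$,
\[
\E\bar b\le1+4\log_2|\cN|+83200\,\|z-f^*\|^2/\tau^2.
\]
\end{lemma}
\begin{proof}
Use the potential $\Phi=\log_2(1/\nu(f^*))\ge0$, which starts at $\log_2|\cN|$. We leave out the exceptional block, if there is one, since it is last and adds $1$ to $\bar b$. A block changes $\Phi$ by
\[
D(f^*)+\log_2\sum_f\nu(f)2^{-D(f)}\le3b.
\]
Call the block \emph{good} if $\|z-f^*\|_{s,t}\le\tau\sqrt b/80$, and \emph{bad} otherwise. This is decided before the block's hashes are used. The blocks are disjoint, so the sum of $b$ over bad blocks is at most $6400\|z-f^*\|^2/\tau^2$.

In a good block, $\|\hat f-z\|_{s,t}\le\tau\sqrt b/80$. Hence $\|\hat f-f^*\|_{s,t}\le\lambda/20$, and $\E D(f^*)\le0.15b$. Every $f$ outside the set $\mathcal B$ of Lemma~\ref{lm:ball} has $\|f-\hat f\|_{s,t}\ge\lambda$, so $\E2^{-D(f)}\le(1-0.245)^{3b}\le2^{-b}$. Therefore
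\[
\E\sum_f\nu(f)2^{-D(f)}\le2^{-b}+(1-2^{-b})2^{-b}\le(3/4)^b.
\]
By Jensen's inequality, the expected change in $\Phi$ is at most $(0.15+\log_2\frac34)b\le-b/4$. Summing over any fixed number of initial blocks gives
\[
\tfrac14\,\E\sum_{\rm good}b\le\log_2|\cN|+3\,\E\sum_{\rm bad}b.
\]
The lemma follows by monotone convergence. In particular, the algorithm reaches $T$ after finitely many blocks almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:quant}]
Run Algorithm~\ref{alg:quant} with $\tau=r/\sqrt k$ and the cap $b_{\max}=10^5k/\beta$. If a message would take the sum of the $b$'s above the cap, drop it and keep outputting the current $g$ until time $T$. Draw the hashes in advance, independently for every possible history and every possible $(b,t)$. They define a causal map $\Gamma$, whose value is determined by the recorded messages.

Fix the hashes and a history. A message with a given $b$ has $t=t^*$ or $t\in\cT_{b'}$ with $9b'\le50b$, by Lemma~\ref{lm:ball}. So there are at most $1+\sum_{b'<6b}2^{b'}\le2^{6b}$ choices of $t$, and at most $2^{9b}$ messages. An integer $j$ has at most $2^j$ representations as an ordered sum of positive integers. Hence there are at most $\sum_{j\le b_{\max}}2^{10j}\le2^{10b_{\max}+1}$ message sequences. It follows also that only finitely many hashes matter, so there are finitely many possible maps $\Gamma$.

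If $\dist(z,\cN)\le r$, then Lemma~\ref{lm:bits} gives $\E\bar b\le10^5k$ for the uncapped run. With probability at least $1-\beta$ no message is dropped, and then $\|\Gamma(z)-z\|^2\le50\tau^2b_{\max}=5\cdot10^6r^2/\beta$.
\end{proof}

\subsection{From CGP to GP}
Fix $\beta\in(0,1)$, and set $K=K(\beta/3)$, $L_0=K+\ln(3/\beta)$ and $A_1=\sqrt{3(1+16L_0)/\beta}$. Algorithm~\ref{alg:level} filters, quantizes, and with small probability ignores the data.

\begin{algorithm}[h]
\caption{Filter-and-Quantize}\label{alg:level}
\textbf{Input}: $q:[s_0,T]\to\R^n$; $k\ge1$; $r>0$; set $\cN$ with $1\le|\cN|\le e^k$\\
\textbf{Output}: $g$, produced in real time
\begin{algorithmic}[1]
\STATE $\eps\gets k/r$; \ $\rho\gets\eps^2/(16L_0k)$
\STATE draw $\Gamma$ from Lemma~\ref{lm:quant} with radius $(A_1+1)r$ and failure probability $\beta/3$
\STATE with probability $\beta/3$, output a uniformly random element of the range of $\Gamma$
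\STATE otherwise output $\Gamma(z)$, where $z$ is the filter of $q$ with uniform prior on $\cN$ and parameter $\rho$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:level}
Given $\Gamma$, Algorithm~\ref{alg:level} is real-time, has finitely many possible outputs, and is $(\eps/2)$-GP, where $\eps=k/r$. There is $A=A(\beta)$ such that $\Pr[\|g-q\|>Ar]\le\beta$ whenever $\dist(q,\cN)\le r$.
\end{lemma}
\begin{proof}
\emph{Privacy.} Fix $\Gamma$, with range $\mathcal C$. The probability of an output $g\in\mathcal C$ is
\[
(1-\beta/3)\big(\Pr[\Gamma(z)=g]+\delta\big),\qquad\text{where }\delta=\frac{\beta/3}{(1-\beta/3)|\mathcal C|}\ge e^{-L_0k}.
\]
By Lemmas~\ref{lm:filter} and~\ref{lm:floor}, its logarithm is Lipschitz in $q$ with constant $2\sqrt{\rho L_0k}=\eps/2$.

\emph{Utility.} By \eqref{eq:filter}, $\E\|z-q\|^2\le r^2+k/\rho=(1+16L_0)r^2$. So with probability at least $1-\beta/3$ we have $\|z-q\|\le A_1r$, and then $\dist(z,\cN)\le(A_1+1)r$. As $\Gamma$ is independent of $z$, Lemma~\ref{lm:quant} and a union bound give the claim with $A=A_1+K(A_1+1)$.
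\end{proof}

It matters here that the number of values of $\Gamma$ does not depend on its radius. This is what lets us fix $L_0$ first and the radius afterwards.

\section{Real-Time Privatization of Arbitrary Functions}\label{sec:arbitrary}
When Algorithm~\ref{alg:level} fails, its error can be arbitrarily large. It also needs to know $k$ and $r$. We remove both defects together.

\begin{theorem}\label{thm:levels}
Let $k_0\ge1$ and $k_\ell=2^\ell k_0$. Let $r_\ell>0$ satisfy $2r_\ell\le r_{\ell+1}\le4r_\ell$, and suppose that $\eps_\ell:=k_\ell/r_\ell$ satisfies $\sum_{\ell\ge0}\eps_\ell^2\le\eps^2$. Let $\cN_0\subseteq\cN_1\subseteq\cdots\subset H$ with $1\le|\cN_\ell|\le e^{k_\ell}$. Then there is a real-time $\eps$-GP mechanism $M$ such that $\err_M(q)\le Cr_{\ell^*}$ for all $q$ and $\ell^*$ with $\dist(q,\cN_{\ell^*})\le r_{\ell^*}$.
\end{theorem}

Fix $\beta=2^{-21}$, and let $A\ge192$ be valid in Lemma~\ref{lm:level}. Algorithm~\ref{alg:main} runs in \emph{phases} of increasing level. A phase ends when a noisy test finds a dictionary element that is far from the output but close to the input. The tests are a form of the sparse vector technique \cite{DR14}.

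\begin{algorithm}[h]
\caption{PrivFuncRealTime}\label{alg:main}
\textbf{Input}: $q\in H$; $(k_\ell,r_\ell,\cN_\ell)_{\ell\ge0}$\\
\textbf{Output}: privatized $\tilde q$, produced in real time
\begin{algorithmic}[1]
\STATE $s\gets0$; \ $\ell\gets0$
\REPEAT
\STATE run Filter-and-Quantize$(q|_{[s,T]},k_\ell,r_\ell,\cN_\ell)$ afresh, releasing its output $g$ as it is produced
\STATE draw $V_0^\ell\sim\mathrm{Lap}(4/\eps_\ell)$, and $V_c^\ell\sim\mathrm{Lap}(8/\eps_\ell)$ for every \emph{test} $c=(j,f)$ with $j\ge\ell$, $f\in\cN_j$
\STATE test $c$ takes place at the first time $t_c<T$, if any, with $\|f-g\|_{s,t_c}=4Ar_j$
\STATE it \emph{fires} if $\|q-f\|_{s,t_c}\le2Ar_j+V_c^\ell-V_0^\ell$
\STATE at the first test $c=(j,f)$ that fires, stop releasing $g$ and set $s\gets t_c$, $\ell\gets j+1$
\UNTIL{no test fires}
\end{algorithmic}
\end{algorithm}

Simultaneous tests are performed in a fixed order. We call $j$ the \emph{level} of the test $(j,f)$. Imagine that all the Laplace variables are drawn in advance, and let
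\[
\Xi_j:=\max\{|V^\ell_{(j,f)}-V^\ell_0|:\ell\le j,\ f\in\cN_j\}.
\]
The sequence $\eps_\ell$ is nonincreasing, and $2(j+1)\le2k_j\le e^{k_j}$. So for $x\ge64$,
\begin{equation}\label{eq:xi}
\Pr[\Xi_j\ge xr_j]\le2(j+1)e^{k_j}e^{-xk_j/16}\le e^{-xk_j/32}.
\end{equation}
In particular, $\delta_j:=\Pr[\Xi_j\ge Ar_j]\le256^{-(j+1)}$. Almost surely $\Xi_j<Ar_j$ for all large $j$, and then a test of level $j$ can fire only if $\|q-g\|_{s,T}>Ar_j$. Thus only finitely many tests fire in a phase, and line~7 is well defined. The output up to any time uses only the input up to that time.

\paragraph{Utility.}
Fix $q$, $\ell^*$ and $f^*\in\cN_{\ell^*}$ with $\|q-f^*\|\le r_{\ell^*}$. Such a pair $(\ell^*,f^*)$ exists for every $q$, since $r_\ell\to\infty$. The \emph{error} of a phase is the $L^2$ distance between $q$ and $g$ over the interval on which $g$ is released. We use three facts.
\begin{enumerate}
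\item[(i)] A phase ended by a test of level $j$ has error between $2Ar_j-\Xi_j$ and $6Ar_j+\Xi_j$. This is the triangle inequality applied to lines 5 and 6.
\item[(ii)] If $j\ge\ell^*$ and $\Xi_j<Ar_j$, then every phase of level at most $j$ has error at most $5Ar_j$. Otherwise the test $(j,f^*)$ would take place strictly before the end of the phase, and would fire.
\item[(iii)] Given the earlier phases, a phase of level $\ell\ge\ell^*$ has error above $Ar_\ell$ with probability at most $\beta$, by Lemma~\ref{lm:level}.
\end{enumerate}
Let $F_j$ be the event that some phase is ended by a test of level $j$. Equivalently, a phase of level $j+1$ is started. Suppose $j\ge\ell^*+3$, $F_j$ occurs, and $\Xi_j<Ar_j$. By (i), the phase in question has error above $Ar_j\ge8Ar_{j-3}$. If its level is at most $j-3$, then (ii) forces $\Xi_{j-3}\ge Ar_{j-3}$. Otherwise its level $\ell$ is $j-2$, $j-1$ or $j$, the event $F_{\ell-1}$ has occurred, and (iii) applies. Hence
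\[
\Pr[F_j]\le\delta_j+\delta_{j-3}+\beta\big(\Pr[F_{j-1}]+\Pr[F_{j-2}]+\Pr[F_{j-3}]\big).
\]
We have $\delta_j+\delta_{j-3}\le\frac12\,64^{-(j-2)}$ and $3\cdot64^3\beta\le\frac12$. By induction,
\begin{equation}\label{eq:Fj}
\Pr[F_j]\le64^{-(j-\ell^*-2)}\qquad(j\ge\ell^*).
\end{equation}
In particular, there are finitely many phases almost surely.

At most one phase is ended by a test of each level. By (i), the total error of the phases ended by tests is at most
\[
\sum_{j\ge0}\big(7Ar_j\one_{F_j}+\Xi_j\one_{\{\Xi_j\ge Ar_j\}}\big).
\]
Integrating \eqref{eq:xi} shows that $\Xi_j\one_{\{\Xi_j\ge Ar_j\}}$ has root mean square at most $Cr_j16^{-j}$. By \eqref{eq:Fj}, Minkowski's inequality and $2r_j\le r_{j+1}\le4r_j$, the whole sum has root mean square at most $Cr_{\ell^*}$.

It remains to consider the last phase, say of level $\ell$. Let $J$ be the least $j\ge\max(\ell,\ell^*)$ with $\Xi_j<Ar_j$. By (ii), the error of this phase is at most $5Ar_J$. For $j>\ell^*$, the event $J=j$ implies $F_{j-1}$ or $\Xi_{j-1}\ge Ar_{j-1}$. So $\Pr[J=j]\le C\,64^{-(j-\ell^*)}$, and $\E r_J^2\le Cr_{\ell^*}^2$. This proves the error bound of Theorem~\ref{thm:levels}.

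\paragraph{Privacy.}
Let the \emph{record} of a phase consist of its map $\Gamma$, the test that ends it (if any), and the released part $g\one_{[s,t]}$ of its output. Given the earlier records, it takes countably many values. Fix one such value, for a phase of level $\ell$ on $[s,t]$, and let $d=\|q-q'\|_{s,t}$. The probability of the record is a product of three factors.

The first is the probability of $\Gamma$, which does not depend on the input. The second is the probability of $g\one_{[s,t]}$ given $\Gamma$. It does not depend on the input after time $t$, so by Lemma~\ref{lm:level} it changes by a factor of at most $e^{\eps_\ell d/2}$ between $q$ and $q'$.

The third is the probability that the recorded test $c$ is the first to fire. The tests up to time $t$, and their times, are determined by $g\one_{[s,t]}$. Each of their left-hand sides in line~6 changes by at most $d$. Shifting $V_0^\ell$ by $d$ and $V_c^\ell$ by $2d$ therefore maps noise values for which $c$ fires first on $q$ to values for which $c$ fires first on $q'$. The shift changes densities by a factor of at most $e^{\eps_\ell d/4+2\eps_\ell d/8}=e^{\eps_\ell d/2}$. If no test fires, it suffices to shift $V_0^\ell$.

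The phases in a sequence of records have distinct levels $\ell_i$ and occupy disjoint intervals $[s_i,t_i]$. By the Cauchy--Schwarz inequality, the log-ratio of the probabilities of the sequence under $q$ and $q'$ is at most
\[
\sum_i\eps_{\ell_i}\|q-q'\|_{s_i,t_i}\le\Big(\sum_\ell\eps_\ell^2\Big)^{1/2}\|q-q'\|\le\eps\|q-q'\|.
\]
The output is a function of the records. This completes the proof of Theorem~\ref{thm:levels}.\qed

\begin{proof}[Proof of the GP upper bound in Theorem~\ref{thm:main}]
Fix $r$ with $N=N(\cF,r)<\infty$. If $N=1$, output the center of the covering ball. Otherwise apply Theorem~\ref{thm:levels} with every $\cN_\ell$ equal to an $r$-net of size $N$, with $k_0=\max\{1,\ln N,\eps r\}$ and $r_\ell=2\cdot4^\ell k_0/\eps$. Then $\eps_\ell=2^{-\ell-1}\eps$ and $r_0\ge r$. The error on $\cF$ is at most $Cr_0\le C(r+\ln N/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(1)]
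Take $k_0=1$, $r_\ell=\varphi(2^\ell)$ and $\cN_\ell=\{f_i:\ln i\le2^\ell\}$. Given $q$ and $i$, let $\ell^*$ be the least $\ell$ with $2^\ell\ge\ln i$ and $r_\ell\ge\|q-f_i\|$. By minimality and regularity, $r_{\ell^*}\le4\max\{\|q-f_i\|,\varphi(1+\ln i)\}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We use a delayed discretization of the output. Divide $[0,T]$ into equal intervals $I_1,\dots,I_m$, with right endpoints $t_1,\dots,t_m$. Let $a_j(f)$ be the average of $f$ over $I_j$, rounded to $m^{-1}\mathbb Z^n$. For $a=(a_1,\dots,a_{m-1})$, let $g_a$ equal $0$ on $I_1$ and $a_{j-1}$ on $I_j$ for $j\ge2$. Put $\Psi_m(f):=g_{(a_1(f),\dots,a_{m-1}(f))}$. Averaging and delaying are contractions that converge strongly to the identity. Hence $\Psi_m(f)\to f$ in $H$ as $m\to\infty$, and $\|\Psi_m(f)\|\le\|f\|+\sqrt{nT}$.

\subsection{Geo-Privacy}
The following is an analogue of Kraft's inequality. The standard packing argument \cite{HT10} compares inputs that lie in a common small ball. Here they may be arbitrarily far apart.

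\begin{lemma}\label{lm:kraft}
Let $M$ be real-time and $\eps$-GP. If the open balls of radius $r$ around $q_1,\dots,q_N$ are disjoint, then
\[
\sum_{i=1}^N\Pr[\|M(q_i)-q_i\|<r]\le e^{\eps r}.
\]
\end{lemma}
\begin{proof}
Let $Q(a):=\Pr[\Psi_m(M(g_a))=g_a]$. We claim that $\sum_aQ(a)=1$. For $j\le m-1$, set
\[
Q_j:=\Pr[a_i(M(g_a))=a_i\text{ for all }i\le j].
\]
Since $M$ is real-time, the law of $(a_i(M(g_a)))_{i\le j}$ depends only on $g_a\one_{[0,t_j]}$, and so only on $a_1,\dots,a_{j-1}$. Thus $Q_j$ is a function of $a_1,\dots,a_j$, and $\sum_{a_j}Q_j=Q_{j-1}$. As $Q_0=1$ and $Q_{m-1}=Q$, the claim follows.

By GP, $\Pr[\Psi_m(M(q_i))=g_a]\le e^{\eps\|q_i-g_a\|}Q(a)$. Summing over the $g_a$ in each ball, and then over the balls, gives $\sum_i\Pr[\|\Psi_m(M(q_i))-q_i\|<r]\le e^{\eps r}$. Let $m\to\infty$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of the GP lower bound in Theorem~\ref{thm:main}]
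Suppose $\err_M\le D$ on $\cF$, with $D>0$. Then $\Pr[\|M(q)-q\|<2D]\ge3/4$ on $\cF$. By Lemma~\ref{lm:kraft}, a subset of $\cF$ with pairwise distances above $4D$ has at most $\frac43e^{2\eps D}$ points. A maximal such subset is a $4D$-net, so
\begin{equation}\label{eq:cover}
N(\cF,4D)\le\tfrac43e^{2\eps D}.
\end{equation}
Since $\ln\frac43\le\frac12\ln2$, this gives $\ln N(\cF,4D)\le4\eps D$. Take $r=4D$ in the infimum.
\end{proof}

\subsection{Concentrated Geo-Privacy}
CGP gives no pointwise bound on likelihood ratios, so the previous proof does not apply. Instead we feed the mechanism the output of an independent filter.

\begin{lemma}\label{lm:cgp}
Let $X$ have a finitely supported law $\mu$ on $H$. Let $Y$ and $z$ be the observation and the filter of Section~\ref{sec:filter}, on input $X$, with prior $\mu$ and parameter $2\rho$. Then every real-time $\rho$-CGP mechanism $M$ satisfies
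\[
\E\|M(X)-X\|^2\ge\tfrac12\,\E\|z-X\|^2=\frac{I(X;Y)}{4\rho}.
\]
\end{lemma}
\begin{proof}
Write $v=\E\|z-X\|^2$. Let $\mathbb W$ be the law of $\sigma B$. Relative to $\mathbb W$, the law of $Y$ has density $Z_T$, and its law given $X$ has density $e^{\Lambda_T(X)}$. So \eqref{eq:duncan} gives $I(X;Y)=\E[\Lambda_T(X)-\ln Z_T]=2\rho v$.

We may assume that $\E\|M(X)\|^2<\infty$. Define two laws for a triple $(X,Y,U)$, both with the given marginal for $(X,Y)$. Under $\mathbb P$ let $U=\Psi_m(M(X))$, and under $\mathbb Q$ let $U=\Psi_m(M(z))$, where $M$ uses independent randomness. The Kullback--Leibler divergence is at most $D_\alpha$ for every $\alpha>1$, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\rho v$.

Let $\mathcal E=\Lambda_T(U)-\ln Z_T$. Under $\mathbb P$, the step function $U$ is independent of $B$ given $X$, so \eqref{eq:duncan} gives
\[
\E_{\mathbb P}\,\mathcal E=2\rho\big(v-\E_{\mathbb P}\|U-X\|^2\big).
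\]
We claim that $\E_{\mathbb Q}e^{\mathcal E}=1$. For $0\le j\le m-1$, define
\[
S_j:=\int\sum_{a_1,\dots,a_j}\Pr[a_i(M(z(y)))=a_i\text{ for all }i\le j]\;e^{\Lambda_{t_{j+1}}(g_a)}\,d\mathbb W(y).
\]
Then $S_{m-1}=\E_{\mathbb Q}e^{\mathcal E}$ and $S_0=1$. The probability in $S_j$ depends on $y$ only up to time $t_j$, because the filter and $M$ are both real-time. Under $\mathbb W$, the factor $e^{\Lambda_{t_{j+1}}(g_a)-\Lambda_{t_j}(g_a)}$ has mean $1$ and is independent of this part of $y$. After integrating it out, the exponent no longer involves $a_j$. Summing over $a_j$ gives $S_j=S_{j-1}$, which proves the claim.

The Donsker--Varadhan inequality $\E_{\mathbb P}\mathcal E\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^{\mathcal E}$ now gives $\E_{\mathbb P}\|U-X\|^2\ge v/2$. Let $m\to\infty$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of the CGP lower bound in Theorem~\ref{thm:main}]
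Suppose $\err_M\le D$ on $\cF$, with $D>0$. Let $X$ be uniform on $N\ge2$ points of $\cF$ with pairwise distances above $8D$. By Lemma~\ref{lm:cgp}, $\E\|z-X\|^2\le2D^2$ and $I(X;Y)\le4\rho D^2$. The point nearest to $z$ therefore equals $X$ with probability at least $7/8$. Fano's inequality gives $I(X;Y)\ge\frac78\ln N-0.38\ge\frac14\ln N$. Hence $\ln N(\cF,8D)\le16\rho D^2$. Take $r=8D$ in the infimum.
\end{proof}

\subsection{The Cost of Adaptation}
A real-time mechanism cannot know whether the signal will become more complex later. We show that it must therefore spend a share of its budget at every level of complexity, and that the squares of these shares add up.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(2)]
Let $r_\ell=\varphi(2^\ell)$ and $\eps_\ell=2^\ell/r_\ell$. Choose $A\ge2$, depending only on $C_0$, so large that $A':=37C_0\ln^2(5A)$ satisfies $A\ge2\pi A'$.

\emph{The dictionary.} Take disjoint intervals $J_0,J_1,\dots$ in $[0,T]$, in increasing order of time. Take $2^\ell$ orthonormal functions supported in $J_\ell$, and call their coefficients the $\ell$th \emph{group}. Let $\cF_\ell$ be the set of combinations of the functions in groups $0,\dots,\ell$ whose coefficients in group $j$ lie in $[-h_j,h_j]$, where $h_j=Ar_j2^{-j/2}$. This set lies in a ball of radius $2Ar_\ell$ and dimension less than $2^{\ell+1}$. So it has an $r_\ell$-net of size at most $(5A)^{2^{\ell+1}}$. List these nets in order of $\ell$.

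An element $f_i$ of the $\ell$th net has $1+\ln i\le3\ln(5A)\,2^\ell$. Regularity gives $\varphi(xk)\le4x^2\varphi(k)$ for $x\ge1$. Thus \eqref{eq:oracle} implies
\begin{equation}\label{eq:onbox}
\err_M(q)\le C_0\big(1+36\ln^2(5A)\big)r_\ell\le A'r_\ell\qquad(q\in\cF_\ell).
\end{equation}

\emph{The prior.} Fix $L$, and identify a function in $\cF_L$ with its coefficient vector $x$. Draw $X\in\cF_L$ with independent coordinates, those of group $\ell$ having density $h_\ell^{-1}\cos^2(\pi u/2h_\ell)$ on $[-h_\ell,h_\ell]$. Let $\theta$ be the joint density, and let $\nabla_\ell$ be the gradient in group $\ell$. A direct computation gives
\[
\E|\nabla_\ell\ln\theta(X)|^2=2^\ell\pi^2/h_\ell^2=(\pi\eps_\ell/A)^2.
\]
Let $X_\ell$ and $\hat X_\ell$ be the group-$\ell$ coefficients of $X$ and of $M(X)$. Since $M$ is real-time, deleting the later groups from the input does not change the joint law of $(X_\ell,\hat X_\ell)$. So \eqref{eq:onbox} gives $\E|\hat X_\ell-X_\ell|^2\le(A'r_\ell)^2$ for every $\ell\le L$.

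\emph{Sharing the budget.} By GP, the laws $P_x$ have densities $p_x(y)$ relative to $P_0$ such that $x\mapsto\ln p_x(y)$ is $\eps$-Lipschitz for every $y$. To see this, choose densities for rational $x$, discard a null set of outputs, and extend by continuity. Let $G_\ell:=\E|\nabla_\ell\ln p_X(M(X))|^2$. The gradient of an $\eps$-Lipschitz function has norm at most $\eps$ almost everywhere, so $\sum_{\ell\le L}G_\ell\le\eps^2$.

The function $x\mapsto p_x(y)\theta(x)$ is Lipschitz and vanishes on the boundary of the box. Integrating by parts in each of the $2^\ell$ coordinates of group $\ell$, and then using the Cauchy--Schwarz inequality,
\[
2^\ell=\E\big\langle\hat X_\ell-X_\ell,\ \nabla_\ell\ln p_X(M(X))+\nabla_\ell\ln\theta(X)\big\rangle\le A'r_\ell\big(\sqrt{G_\ell}+\pi\eps_\ell/A\big).
\]
Since $\pi/A\le1/(2A')$, we get $\sqrt{G_\ell}\ge\eps_\ell/(2A')$. Hence $\sum_{\ell\le L}\eps_\ell^2\le(2A'\eps)^2$. Let $L\to\infty$.
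\end{proof}

There is no such cost under CGP: for a finite dictionary of any length, \eqref{eq:filter} with $\mu(f_i)\propto i^{-2}$ gives the price $O(\sqrt{(1+\ln i)/\rho})$.

\section{Consequences}\label{sec:conseq}
\subsection{Comparison with Offline Privatization}
The growth condition below is adapted from \cite[Proposition 2.14]{BSV24}.

\begin{corollary}\label{cor:offline}
Suppose that $\cF$ is totally bounded and that, for some $\kappa\ge1$, $N(\cF,r)\ge N(\cF,\kappa r)^2$ for all $r>0$. Then, under both GP and CGP, the real-time minimax error on $\cF$ is at most $C\kappa$ times the offline minimax error.
\end{corollary}
\begin{proof}
Let an offline mechanism have error at most $D>0$ on $\cF$. Put $N=N(\cF,4D)$ and $r=4\kappa D$. There are $N$ points of $\cF$ with pairwise distances above $4D$, and some ball of radius $r$ contains at least $\sqrt N$ of them. The open balls of radius $2D$ around these points are disjoint. Each has probability at least $3/4$ when its own center is the input. Now take the center of the large ball as the input, and use the definition of GP or Lemma~\ref{lm:floor}(1). This gives, respectively,
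\[
\tfrac12\ln N\le\ln\tfrac43+\eps r\qquad\text{or}\qquad\sqrt{\tfrac12\ln N}\le\sqrt{\ln\tfrac43}+\sqrt\rho\,r.
\]
As $\ln\frac43<\frac12\ln2$, it follows that $\ln N\le C\eps r$ or $\ln N\le C\rho r^2$. Apply Theorem~\ref{thm:main}.
\end{proof}

Balls of radius $R$ in the Sobolev space $W^{s,2}([0,1])$, $s>0$, have $\ln N(\cF,r)\asymp(R/r)^{1/s}$ for small $r/R$. The same holds with $s=1$ for balls in the bounded-variation norm \cite{BS67}. With Theorem~\ref{thm:main} and Corollary~\ref{cor:offline}, this gives the second column of Table~\ref{tab:rates}.

A ball of radius $R$ in an $m$-dimensional subspace has $(R/r)^m\le N(\cF,r)\le(1+2R/r)^m$, which gives the real-time entries of the first column. Its offline entries are attained in \cite{LSY26}, and are optimal by the usual packing argument.

\subsection{Selecting a Basis, and Competing with Any Mechanism}
Fix $\gamma\in(1/2,1]$. For a suitable constant $c_\gamma$, the function $\varphi(k)=c_\gamma k\ln^\gamma(ek)/\eps$ is regular and has $S(\varphi)=\eps$. Both corollaries below apply Theorem~\ref{thm:adapt}(1) with this $\varphi$. The first is a real-time counterpart of the selection algorithms in \cite{LSY26}. Its subspaces may be, for example, spaces of piecewise polynomials on different partitions.

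\begin{corollary}\label{cor:select}
Let $U_1,U_2,\dots\subset H$ be subspaces of finite dimensions $m_j\ge1$. There is a real-time $\eps$-GP mechanism $M$ such that for all $q\in H$,
\[
\err_M(q)\le C_\gamma\inf_j\Big\{\dist(q,U_j)+\frac{d_j\ln^\gamma(ed_j)}{\eps}\Big\},\qquad d_j:=m_j\ln(e+\eps\|q\|)+\ln j.
\]
\end{corollary}
\begin{proof}
For $j\ge1$ and integers $h\ge0$, take a $(1/\eps)$-net of the ball of radius $2^h/\eps$ in $U_j$, of size at most $e^{m_j(h+2)}$. List these nets in increasing order of $x=m_j(h+2)+\ln j$. An element of a net with value $x$ has index at most $xe^{2x}$. The projection of $q$ onto $U_j$ is within $1/\eps$ of a net with $x\le Cd_j$.
\end{proof}

\begin{corollary}\label{cor:complete}
For every real-time $\eps$-GP mechanism $M'$ there is a dictionary for which the mechanism $M$ of Theorem~\ref{thm:adapt}(1) satisfies, for all $q\in H$,
\[
\err_M(q)\le C_\gamma\,D(q)\ln^\gamma\!\big(e\eps D(q)\big),\qquad D(q):=\err_{M'}(q)+1/\eps.
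\]
\end{corollary}
\begin{proof}
By \eqref{eq:cover}, the set $\{q:\err_{M'}(q)\le2^j/\eps\}$ has a $(2^{j+2}/\eps)$-net of size at most $\frac43\exp(2^{j+1})$. List these nets in order of $j\ge0$. Every $q$ with $D(q)<\infty$ is then within $CD(q)$ of some $f_i$ with $1+\ln i\le C\eps D(q)$.
\end{proof}

\section{Concluding Remarks}
We have determined, up to universal constants, the minimax error of real-time function privatization in the $L^2$ metric for every class of functions. We have also given an exact test for the regular adaptive guarantees that pure GP allows. Both answers depend on how many functions have to be told apart, and not on how they unfold in time.

Our mechanisms maintain a weight for each element of a net, and the constants in the GP bounds are large. It would be useful to find practical versions for structured classes such as piecewise polynomials. Lemma~\ref{lm:kraft} holds with the same proof for $L^p$ metrics with $1\le p<\infty$, but our upper bounds use the inner product in both the filter and the hash. We leave open the corresponding question for other metrics, as well as a characterization for a fixed positive look-ahead.

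\appendix
\section{Deferred Proofs}\label{app:proofs}
\subsection{Probabilities of events under CGP}
\begin{proof}[Proof of Lemma~\ref{lm:floor}]
The laws $P_q$ are mutually absolutely continuous, so $P_q(E)$ vanishes for all $q$ or for none. In the first case there is nothing to prove. In the second, let $u(q)=\sqrt{\ln(1/P_q(E))}$ and $d=\|q-q'\|$. As in \cite{Mir17}, H\"older's inequality gives $P_q(E)\le(e^{\alpha\rho d^2}P_{q'}(E))^{(\alpha-1)/\alpha}$. That is,
\[
u(q')^2\le\frac{\alpha}{\alpha-1}u(q)^2+\alpha\rho d^2.
\]
The infimum of the right-hand side over $\alpha>1$ is $(u(q)+\sqrt\rho\,d)^2$, which proves (1).

For (2), the derivative of $u\mapsto\ln(e^{-u^2}+\delta)$ on $[0,\infty)$ has absolute value at most $2u\min\{1,e^{L-u^2}\}$. This is at most $2\sqrt L$, because $ue^{-u^2}$ is decreasing for $u\ge1$.
\end{proof}

\subsection{Privacy and utility of the filter}
\begin{proof}[Proof of Lemma~\ref{lm:filter}]
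By the Cameron--Martin formula, the order-$\alpha$ divergence between the laws of $Y$ on inputs $q$ and $q'$ is $\alpha\|q-q'\|^2/(2\sigma^2)=\alpha\rho\|q-q'\|^2$. The filter is an adapted post-processing of $Y$.

By It\^o's formula, $de^{\Lambda_t(f)}=\sigma^{-2}e^{\Lambda_t(f)}\langle f(t),dY_t\rangle$. Hence $dZ_t=\sigma^{-2}Z_t\langle z(t),dY_t\rangle$, and $\ln Z_T=\Lambda_T(z)$. Since $|z(t)|\le\max_{f\in\cN}|f(t)|$, the integral of $z$ against $B$ has mean zero, as does that of any fixed $f\in H$. So for $g=z$ or $g=f$,
\[
\E\Lambda_T(g)=\rho\,\E\big(2\langle g,q\rangle-\|g\|^2\big)=\rho\big(\|q\|^2-\E\|q-g\|^2\big),
\]
which is \eqref{eq:duncan}. Taking expectations in $\ln Z_T\ge\ln\mu(f)+\Lambda_T(f)$ gives \eqref{eq:filter}.
\end{proof}

\subsection{The hash}
\begin{proof}[Proof of Lemma~\ref{lm:hash}]
Let $G$ be a standard Gaussian vector in the span of the set, and let $U$ be independent and uniform on $[0,1]$. Put $\chi(f)=\lfloor\langle G,f\rangle/\lambda+U\rfloor\bmod2$. Given $G$, the values at $f$ and $f'$ differ with probability $\psi(y)$, where $y=\langle G,f-f'\rangle/\lambda$ and $\psi(y)$ is the distance from $y$ to $2\mathbb Z$. The variable $y$ is centered Gaussian with standard deviation $d/\lambda$, so $\E\psi(y)\le\E|y|\le d/\lambda$.

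For the lower bound, use the Fourier series
\[
\psi(y)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jy)}{j^2},\qquad\text{where}\quad\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac1{j^2}=\frac12.
\]
If $d\ge\lambda$, then $\E\cos(\pi jy)\le e^{-\pi^2/2}$ for every $j\ge1$. Hence $\E\psi(y)\ge\frac12(1-e^{-\pi^2/2})>0.49$.
\end{proof}

\end{document}
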